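\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emax}{e_{\rm max}}
\newcommand{\eret}{e_{\rm ret}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{Sampling constraints in average along one trajectory:\\
Non-convergence and limit law of the temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maillet and Stoltz tune the temperature of a simulation so that an observable has zero mean. They prove convergence for a mean-field dynamics, but compute with a single trajectory, whose temperature is driven by a histogram of running averages. We study this algorithm for uniformly ergodic samplers. For every gain, the temperature almost surely has no limit. On an explicit event, which is almost sure for small gains if the sampler is run long enough between updates, we identify the ensemble that is sampled. Logarithmic averages converge to an explicit mixture of equilibrium measures, while ordinary time averages in general do not converge. For small gains, the law of the temperature interpolates between a semicircle law for narrow bins and a Gaussian for wide bins. The variance of this Gaussian is twice the one obtained with no averaging at all.
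\end{abstract}

A point of a Hugoniot curve is found by adjusting the temperature until the canonical average of some observable vanishes. The simplest feedback reacts to the instantaneous value of the observable. Maillet and Stoltz~\cite{MS08} set it aside because the temperature then keeps fluctuating and the sampled ensemble is unknown. They feed back the expectation of the observable instead, and prove that the resulting nonlinear dynamics converges for small gains. In their computations, the expectation is replaced by an average over the past configurations whose temperature fell in the current bin of a histogram. These averages involve more and more samples, so one expects the noise to disappear and the mean-field behavior to be recovered. We ask whether this is so, and show that it is not.

Section~\ref{sec:formulation} describes the algorithm and earlier work. The theorems are stated in Section~\ref{sec:results}, and their consequences for simulations are drawn in Section~\ref{sec:consequences}. The proofs are gathered in Section~\ref{sec:proofs}.

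\section{Mathematical formulation of the problem}
\label{sec:formulation}

\subsection{The single trajectory algorithm}

Let $A$ be a bounded measurable observable on a configuration space $\mathcal X$. The temperatures lie in a compact interval $I\subset(0,\infty)$, which is partitioned into finitely many intervals of positive length, the bins. A Markov kernel $P_T$ advances the configuration between two updates of the temperature. Given $(X_0,T_0)$ and a gain $h>0$, the algorithm is
\begin{equation}
\label{eq:algo}
X_{n+1}\sim P_{T_n}(X_n,\cdot),\qquad T_{n+1}=\Pi(T_n-h\,m_n),
\end{equation}
where $m_n$ is the mean of the values $A(X_k)$ over those $k\le n$ for which $T_k$ is in the same bin as $T_n$. This is the scheme of \cite[Section~3.1]{MS08}, with $h=\gamma\Delta t$. We have only added the projection $\Pi$ onto $I$, which keeps the temperature positive. We set $\cF_n=\sigma(X_0,\dots,X_n)$, so that $T_{n+1}$ is $\cF_n$-measurable. The question is
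\[
\fbox{Does $T_n$ converge, and which ensemble do the configurations $X_n$ sample?}
\]

\subsection{Assumptions}

Kernels are seen as operators on bounded measurable functions, with the operator norm.

\begin{assumption}
\label{ass:sampler}
The map $T\mapsto P_T$ is $\mathrm C^1$. Each $P_T$ has an invariant probability measure $\pi_T$, and $\|P_T^j-\pi_T\|\le C\rho^j$ for some $C$ and $\rho<1$ independent of $T\in I$.
\end{assumption}

Let $Q_T=\sum_{j\ge0}(P_T^j-\pi_T)$. Both $\pi_T$ and $Q_T$ are $\mathrm C^1$ in $T$, because $\pi_T$ is the Riesz projection of an isolated eigenvalue and $Q_T=(\mathrm{Id}-P_T+\pi_T)^{-1}-\pi_T$. Define
\[
F(T)=\pi_T(A),\qquad
\sigma^2(T)=\pi_T\big((Q_TA)^2-(P_TQ_TA)^2\big),\qquad
\kappa(T)=(\partial_T\pi_T)(Q_TA).
\]
Thus $\sigma^2$ is the asymptotic variance of $A$. The coefficient $\kappa$ measures the lag of the sampler behind the temperature. If $\pi_T$ is the canonical measure of a potential $V$, then $\kappa$ is the Green--Kubo sum $(k_{\rm B}T^2)^{-1}\sum_{j\ge0}\mathrm{Cov}(V(X_0),A(X_j))$ for the stationary chain.

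\begin{assumption}
\label{ass:observable}
There are $T^\ast$ and $a,\alpha>0$ such that $\alpha\le F(T)/(T-T^\ast)\le a$ on $I\setminus\{T^\ast\}$, and $\sigma^2>0$ on $I$. The bin $B$ containing $T^\ast$ has endpoints $T_-<T^\ast<T_+$ in the interior of $I$.
\end{assumption}

The condition on $F$ is the one of~\cite{MS08}. We write $d=\min(T_+-T^\ast,T^\ast-T_-)$.

The basic example is one or several Euler--Maruyama steps of the overdamped Langevin dynamics on a torus, with a smooth potential. The transition density is then smooth in $T$ and bounded below. This gives Assumption~\ref{ass:sampler}, and also $\sigma^2>0$ unless $A$ is almost everywhere constant. As in the theorems of~\cite{MS08}, unbounded observables and singular potentials are not covered.

\subsection{Previous results}

The convergence theorems of~\cite{MS08} concern the mean-field equation. The scheme~\eqref{eq:algo} is tested numerically there, with the remark that the bin width governs the accuracy. The method was adapted to Monte Carlo simulations in~\cite{BMDS11}. We know of no mathematical analysis of~\eqref{eq:algo}.

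Inside one bin, \eqref{eq:algo} is a noisy version of the averaged gradient system of Cabot, Engler and Gadat~\cite{CEG09}. They showed that this system is an oscillator with vanishing damping, and we borrow its energy from them. Gadat, Panloup and Saadane~\cite{GPS18} proved almost sure convergence of stochastic versions with martingale noise and steps $n^{-\beta}$, $0<\beta\le1$. For polynomial memory they obtain rates for quadratic functions only, and their limit law requires exponential memory. Our recursion has polynomial memory and $\beta=0$. For constant steps, Orvieto, Kohler and Lucchi~\cite{OKL19} bound the expected error by a multiple of the noise variance and discuss covariances in the quadratic case. We obtain the exact limit law, for a nonlinear $F$, Markovian noise and several bins.

The proofs use Poisson equations as in~\cite{BMP90}, and the idea of averaging a noisy oscillator over its orbits~\cite{FW98}. The averaged energy is a return process in the sense of Feller~\cite{Feller54}. Logarithmic averages play the same role as in the almost sure central limit theorem~\cite{Brosamler88}.

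\section{Long time behavior of the algorithm}
\label{sec:results}

\subsection{Motivation}

This subsection is informal. Let $N_n$ be the number of samples recorded in $B$ up to time $n$, and $S_n$ the sum of the corresponding values of $A$. While the temperature is in $B$, the pair $(T_n,-S_n\sqrt{h/N_n})$ follows, with a time step $\sqrt{h/N_n}$, the Hamiltonian flow $\Psi_t$ of
\begin{equation}
\label{eq:flow}
\dot T=w,\quad \dot w=-F(T),\qquad
\cH(T,w)=U(T)+\frac{w^2}{2},\quad U(T)=\int_{T^\ast}^TF.
\end{equation}
The statistical error on $S_n$ has order $\sqrt{N_n}$, which is exactly the scale of the velocity $w$. The energy $\cH$ therefore does not decay, but diffuses on the time scale $\log n$. When the oscillation reaches an edge of $B$, say $T_+$, the next bin sends the temperature back to $T_+-hF(T_+)$, and the energy starts again from a lower value.

\subsection{Non-convergence}

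\begin{theorem}
\label{thm:nonconv}
Under Assumptions~\ref{ass:sampler} and~\ref{ass:observable}, for every $h>0$ and every initial condition, almost surely $T_n\notin B$ for infinitely many $n$, and $T_n$ has no limit.
\end{theorem}

\subsection{The limiting ensemble}

The first two assumptions remain in force, and we add the following one.

\begin{assumption}
\label{ass:gain}
It holds $h\|A\|_\infty\le d/4$ and $U(T_+)<U(T_-)$.
\end{assumption}

The case $U(T_+)>U(T_-)$ is symmetric, so the second condition only excludes equality. Let $\cC$ be the event that the histogram ends up behaving as intended:
\begin{itemize}
\item $T_n\in B$ infinitely often, and $S_n=O(\sqrt{N_n})$;
\item for some $\delta>0$, $\mathrm{sign}(T_n-T^\ast)\,m_n\ge\delta$ for all large $n$ such that $T_n\notin B$.
\end{itemize}
Set
\[
\emax=U(T_+),\qquad \eret=U\big(T_+-hF(T_+)\big)\in(0,\emax).
\]

\begin{theorem}
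\label{thm:capture}
\begin{itemize}
\item[(a)] Suppose that for some $\delta>0$,
\begin{equation}
\label{eq:sign}
\mathrm{sign}(T-T^\ast)\,P_TA(x)\ge\delta\qquad\text{for all $x\in\mathcal X$ and } |T-T^\ast|\ge d/2.
\end{equation}
Then $\mathbb P(\cC)=1$ for every initial condition.
\item[(b)] Without~\eqref{eq:sign}, for all $c,\eta>0$ there is $M$ with the following property. Suppose that $T_n\in B$, $N_n\ge M$ and $U(T_n)+hS_n^2/(2N_n)\le\emax-c$, and that the bin to the right of $B$ holds at least $M$ samples with mean at least $F(T_+)/2$. Then $\mathbb P(\cC\,|\,\cF_n)\ge1-\eta$.
\end{itemize}
\end{theorem}

Any sampler satisfies~\eqref{eq:sign} if it is run for $j$ steps between updates, with $C\rho^j\|A\|_\infty\le\alpha d/4$. This requires only $O(\log(1/d))$ steps. We do not know whether $\mathbb P(\cC)=1$ always holds without~\eqref{eq:sign}.

To describe the limit, define for $0<e\le\emax$
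\[
J(e)=\iint_{\cH\le e}\sigma^2(T)\,dT\,dw,\qquad
D(e)=\iint_{\cH\le e}\big(1-2h\kappa(T)\big)\,dT\,dw,\qquad
\Phi(e)=\int_0^e\frac{D}{hJ},
\]
and
\begin{equation}
\label{eq:G}
G(e)=\frac2h\,\rme^{-\Phi(e)}\int_{\max(e,\eret)}^{\emax}\frac{\rme^{\Phi(s)}}{J(s)}\,ds,
\end{equation}
with $G=0$ beyond $\emax$. Let
\[
Z=\iint G(\cH)\,dT\,dw,\qquad
\nu(dT)=\frac1Z\left(\int_{\mathbb R}G(\cH(T,w))\,dw\right)dT.
\]
For a continuous function $g$ of $(T,w)$, denote by $\bar g(e)$ its time average along the orbit of~\eqref{eq:flow} with energy $e$.

\begin{theorem}
\label{thm:law}
Let $\varphi(T,x)$ be bounded, measurable, and continuous in $T$ uniformly in $x$. Let $g(T)=\pi_T(\varphi(T,\cdot))$. Almost surely on $\cC$:
\begin{itemize}
\item[(i)] $\displaystyle\frac1{\log n}\sum_{k=1}^n\frac{\varphi(T_k,X_k)}{k}\longrightarrow\int g\,d\nu$;
\item[(ii)] the set of limit points of $T_n$ is the interval $\{U\le\emax\}$;
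\item[(iii)] the number $K_n$ of exits from $B$ up to time $n$ satisfies $K_n/\log n\to1/Z$;
\item[(iv)] $\displaystyle\limsup_{n\to\infty}\,\pm\frac1{\sqrt n}\sum_{k=1}^nA(X_k)=\sqrt{2\emax/h}$, for both signs;
\item[(v)] the time average $n^{-1}\sum_{k\le n}\varphi(T_k,X_k)$ converges if and only if $\bar g$ is constant on $[0,\emax]$. Its limit points always belong to $\bar g([0,\emax])$.
\end{itemize}
\end{theorem}

The ensemble sampled is therefore the mixture $\int\pi_T\,\nu(dT)$, in the sense of logarithmic averages. By~(iv), the constraint itself is met with an error $O(n^{-1/2})$, without the iterated logarithm that a simulation at the exact temperature $T^\ast$ would produce.

\begin{remark}
The factor $1-2h\kappa$ is the effective friction of the oscillator. If the sampler is so slow that $2h\kappa>1$ on $B$, the friction is negative and $G$ increases on $[0,\eret]$.
\end{remark}

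\section{Consequences for simulations}
\label{sec:consequences}

\subsection{The role of the bin width}

In this subsection $F'$ and $\sigma^2$ are evaluated at $T^\ast$.

\begin{corollary}
\label{cor:small}
Let $h\to0$ with the sampler fixed. Let the bins vary subject to our assumptions, in such a way that $F'd^2/(2h\sigma^2)\to\lambda\in[0,\infty]$.
\begin{itemize}
\item If $\lambda<\infty$, the law of $(T-T^\ast)/d$ under $\nu$ converges to the law on $[-1,1]$ with density proportional to
\[
\int_0^{\sqrt{1-x^2}}\rme^{-\lambda(x^2+y^2)}\,dy.
\]
For $\lambda=0$ this is the semicircle law $\frac2\pi\sqrt{1-x^2}\,dx$.
\item If $\lambda=\infty$, the law of $(T-T^\ast)/\sqrt h$ under $\nu$ converges to $\mathcal N(0,\sigma^2/F')$.
\end{itemize}
\end{corollary}

The feedback $T_{n+1}=T_n-hA(X_n)$, which uses no averaging, has stationary fluctuations of variance $h\sigma^2/(2F')$ to leading order~\cite{BMP90}. With wide bins, averaging over the whole past thus \emph{doubles} the variance of the temperature. Any gain in accuracy comes from the confinement by the edges of the bin.

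\subsection{Time averages}

\begin{corollary}
\label{cor:averages}
Suppose that $F$ and $g$ are $\mathrm C^2$ on $I$. Almost surely on $\cC$, all limit points of the time average of $\varphi$ lie within $Cd^2$ of $g(T^\ast)$, where $C$ depends only on $F$ and $g$. If $g''F'\ne g'F''$ at $T^\ast$, the time average has no limit.
\end{corollary}

For instance, the time average of the temperature has no limit when $F''(T^\ast)\neq0$. Its asymptotic error is nevertheless $O(d^2)$, whereas $T_n$ deviates from $T^\ast$ by at least $d$ infinitely often. These results are compatible with the apparent convergence in the figures of~\cite{MS08}, where the bins are only $0.2$~K wide.

\section{Proofs of the mathematical results}
\label{sec:proofs}

We use three standard facts on martingales~\cite{HH80}. The first is Azuma's inequality. The second is the law of large numbers: if $b_n\uparrow\infty$, then $M_n=o(b_n)$ almost surely on $\{\langle M\rangle_n=O(b_n)\}$. The third is the functional central limit theorem, for martingales whose increments tend to zero uniformly and whose brackets converge in probability to a continuous deterministic function. Letters $c,C$ denote positive constants which may change from line to line.

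\subsection{Preliminary estimates}

We extend $F$ to a $\mathrm C^1$ function on $\mathbb R$ with bounded derivative, keeping $F(T)/(T-T^\ast)$ between two positive constants. All orbits of~\eqref{eq:flow} are then closed. Their period $\theta(e)$ is continuous for $e>0$ and bounded by some $L_0$.

\paragraph{Averaging over the configurations.}

\begin{lemma}
\label{lem:fast}
Let $z_n=(T_n,w_n)$ be adapted, and let $z\mapsto\Gamma(z,\cdot)$ be continuous with values in the bounded measurable functions. Almost surely on the event that $z_n$ is bounded and $n^{-1}\sum_{k\le n}|z_{k+1}-z_k|\to0$,
\[
\frac1n\sum_{k\le n}\Big(\Gamma(z_k,X_k)-\pi_{T_k}\Gamma(z_k,\cdot)\Big)\to0.
\]
\end{lemma}

\begin{proof}
Set $\hat\Gamma(z,\cdot)=Q_T\Gamma(z,\cdot)$ for $z=(T,w)$. The $k$-th term equals
\begin{multline}
\label{eq:poisson}
\big[\hat\Gamma(z_k,X_k)-\hat\Gamma(z_{k+1},X_{k+1})\big]
+\big[\hat\Gamma(z_{k+1},X_{k+1})-\hat\Gamma(z_k,X_{k+1})\big]\\
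+\big[\hat\Gamma(z_k,X_{k+1})-\mathbb E(\hat\Gamma(z_k,X_{k+1})\,|\,\cF_k)\big].
\end{multline}
The first bracket telescopes. The second has a vanishing Ces\`aro mean by uniform continuity. The third is a martingale increment.
\end{proof}

\paragraph{The oscillator.}

Let $R(T,\cdot)=P_TQ_TA$ and $\xi_{n+1}=Q_{T_n}A(X_{n+1})-R(T_n,X_n)$. The $\xi_n$ are bounded martingale increments. Their conditional variance is $q(T_n,X_n)$, where $q(T,\cdot)=P_T(Q_TA)^2-R(T,\cdot)^2$ satisfies $\pi_Tq=\sigma^2$. The Poisson equation gives
\begin{equation}
\label{eq:A}
A(X_{n+1})=F(T_n)+\xi_{n+1}+R(T_n,X_n)-R(T_n,X_{n+1}).
\end{equation}
Once $N_n\ge1$, define
\[
\eps_n=\sqrt{h/N_n},\qquad w_n=-\eps_n\big(S_n+R(T_n,X_n)\big),\qquad z_n=(T_n,w_n),\qquad E_n=\cH(z_n).
\]
Call the step $n$ \emph{regular} if $T_n,T_{n+1}\in B$. At a regular step, \eqref{eq:A} and $\eps_{n+1}=\eps_n(1-\eps_n^2/(2h)+O(\eps_n^4))$ yield
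\begin{equation}
\label{eq:step}
\begin{aligned}
T_{n+1}-T_n&=\eps w+\eps^2R,\\
w_{n+1}-w_n&=-\eps(F+\xi_{n+1})-\eps^2w\Big(\frac1{2h}+\partial_TR(T_n,X_{n+1})\Big)+o(\eps^2).
\end{aligned}
\end{equation}
Here quantities without an index are taken at time $n$, and remainders are uniform for bounded $w$. Hence
\begin{equation}
\label{eq:energy}
E_{n+1}-E_n=-\eps w\xi_{n+1}+\eps^2\Big[FR+\frac{F'w^2}2-\frac{w^2}{2h}-w^2\partial_TR(T_n,X_{n+1})+\frac{(F+\xi_{n+1})^2}2\Big]+o(\eps^2).
\end{equation}
For $f\in\mathrm C^2$, set
\[
\cG f=\frac h2\sigma^2w^2f''(\cH)+\frac12\Big[h\sigma^2-(1-2h\kappa)w^2+h(F^2-F'w^2)\Big]f'(\cH).
\]

\begin{lemma}
\label{lem:ito}
Almost surely on the event that $w_n$ is bounded and $N_n/n\to1$,
\[
\sum_{k\le n,\ k\ \mathrm{regular}}\big(f(E_{k+1})-f(E_k)\big)=\sum_{k\le n}\frac{\cG f(z_k)}k+o(\log n).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:energy}, the $k$-th term is a martingale increment of size $O(\eps_k)$, plus $\eps_k^2\Gamma(z_k,X_k)+o(\eps_k^2)$, where
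\[
\Gamma=\frac{w^2q}2f''(\cH)+\Big[FR+\frac{F'w^2}2-\frac{w^2}{2h}-w^2P_T\partial_TR+\frac{F^2+q}2\Big]f'(\cH).
\]
Since $\eps_k^2\sim h/k$, the martingale is $o(\log n)$. We have $\pi_TR=0$ and $R=Q_TA-A+F$. Differentiating the first identity gives $\pi_T\partial_TR=-(\partial_T\pi_T)R=F'-\kappa$. Therefore $h\pi_T\Gamma=\cG f$. The irregular steps have density zero, so Lemma~\ref{lem:fast} applies. It remains to note that Ces\`aro convergence implies convergence of logarithmic averages.
\end{proof}

\paragraph{Runs.}

A \emph{run} started at count $m$ is a process $(X_k,T_k,S_k)_{k\ge m}$ with $T_m\in B$ and
\[
X_{k+1}\sim P_{T_k}(X_k,\cdot),\qquad T_{k+1}=\Pi(T_k-hS_k/k),\qquad S_{k+1}=S_k+A(X_{k+1}).
\]
For a run we set $N_k=k$, and $\tau$ is the first $k$ with $T_k\notin B$. From any visit to $B$, the algorithm coincides with a run, up to a shift of the index, until it produces $(X_\tau,T_\tau)$. For a run, \eqref{eq:step} and~\eqref{eq:energy} hold as long as $T$ is in the interior of $I$.

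\begin{lemma}
\label{lem:flow}
Fix $L,W,\eta>0$, and consider a run with $|w_m|\le W$ and $m$ large. With probability at least $1-\rme^{-c\sqrt m}$, it holds $|z_{m+j}-\Psi_{j\eps_m}(z_m)|\le\eta$ for all $j\le L/\eps_m$, as long as $T$ has not reached $\partial I$.
\end{lemma}

\begin{proof}
By~\eqref{eq:step}, $z_k$ is an Euler scheme for~\eqref{eq:flow}, perturbed by the martingale $\sum\eps_k\xi_{k+1}$. This martingale has at most $L/\eps_m$ increments, each of size $O(\eps_m)$. The claim follows from Azuma's inequality and Gronwall's lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconv}}

\paragraph{Every run ends.}

Consider a run on the event $\{\tau=\infty\}$. If $S_k<-\sqrt k$ for all $k\in[i,j]$, each of these steps increases $T$ by at least $h/\sqrt k$. Since $T$ stays in $B$, this forces $j-i\le C\sqrt i$. The same holds when $S_k>\sqrt k$. The increments of $S$ are bounded, so $S_k=O(\sqrt k)$, and $w_k$ and $E_k$ are bounded.

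For $f(e)=\rme^{\lambda e}$ with $\lambda$ large, the term $\frac h2\sigma^2w^2f''$ dominates the other multiples of $w^2$ in $\cG f$. Hence $\cG f\ge\frac{\lambda h}2\min\sigma^2>0$. Lemma~\ref{lem:ito} then gives $f(E_n)\to\infty$, a contradiction. So $\tau<\infty$ almost surely, which proves the first claim.

\paragraph{There is no limit.}

Suppose that $T_n\to T_\infty$. By Lemma~\ref{lem:fast}, $n^{-1}\sum_{k\le n}A(X_k)\to F(T_\infty)$.

If $T_\infty$ is an endpoint of $I$, only one bin is visited infinitely often, and $m_n\to F(T_\infty)$. The update then moves $T_n$ inwards by a fixed amount, which is impossible.

Otherwise the projection is eventually inactive, so $m_n\to0$. The mean in each bin visited infinitely often tends to $0$, and so does the overall mean. Thus $T_\infty=T^\ast$, which contradicts the first claim. \qed

\subsection{The configuration at an exit time}

The bin to the right of $B$ will only receive isolated samples, at times which depend on the trajectory. The decomposition~\eqref{eq:poisson} does not control such samples, because its boundary terms are as numerous as the samples themselves. The next lemma shows that they are nevertheless asymptotically unbiased. Assumption~\ref{ass:gain} holds from now on.

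\begin{lemma}
\label{lem:exit}
Fix $c>0$. As $m\to\infty$, $\mathbb E\,A(X_\tau)\to F(T_+)$, uniformly over runs with $E_m\le\emax-c$.
\end{lemma}

\paragraph{First step: the speed at the exit.}

We show that, with probability tending to one,
\begin{equation}
\label{eq:speed}
\text{the run exits through }T_+,\qquad \tau-m\ge m^{1/3},\qquad \tau^{1/3}\le-S_\tau\le\tau^{2/5}.
\end{equation}
As long as $E_k<\emax-\eps_k^{1/2}$, the increments of $T$ and $E$ are $O(\eps_k)$, and $T_{k+1}\in\{U<\emax\}\subset B$. Since $\tau<\infty$, this inequality fails at some time before $\tau$. By the strong Markov property, we may restart the run at that time. We thus assume that $E_m=\emax-\eps^{1/2}(1+o(1))$, where $\eps=\eps_m$. By compactness, it suffices to treat a sequence of initial states with $z_m\to z$. Write $(T(t),w(t))=\Psi_t(z)$ and $k(t)=m+\lfloor t/\eps\rfloor$.

By Lemma~\ref{lem:flow}, $z_{k(t)}\to\Psi_t(z)$ locally uniformly in probability. Together with~\eqref{eq:poisson}, this gives
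\[
\eps\sum_{m\le k<k(t)}w_k^2\,q(T_k,X_k)\to\int_0^tw(s)^2\sigma^2(T(s))\,ds
\]
in probability. The terms of order $\eps^2$ in~\eqref{eq:energy} add up to $O(\eps)$. The functional central limit theorem therefore shows that $\eps^{-1/2}(E_{k(t)}-\emax)$ converges in law to
\[
Y_t=-1+\int_0^tw(s)\sigma(T(s))\,dW_s,
\]
where $W$ is a Brownian motion. By Skorokhod's representation, we may assume that both convergences are almost sure and locally uniform.

Let $0\le t_1<t_2<\dots$ be the times at which $\Psi_t(z)=(T_+,0)$. Away from these times, $T(t)$ is at a positive distance from both edges of $B$. The sequence $Y_{t_i}$ is a random walk with centered nondegenerate Gaussian steps, started from a possibly degenerate Gaussian with mean $-1$. Almost surely it never vanishes and takes a positive value.

If $Y_{t_i}<0$, then $E_k<\emax$ around $k(t_i)$, and there is no exit there. Let $i$ be the first index with $Y_{t_i}>0$, so that $t_i>0$. Around $k(t_i)$ the velocity changes sign, so $w_k=O(\eps)$ for some $k$. For this $k$, $U(T_k)=E_k-O(\eps^2)>\emax$. Hence $(\tau-m)\eps\to t_i$ and $T_\tau=T_++O(\eps)$. It follows that
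\[
\frac{w_\tau^2}2=E_\tau-U(T_\tau)=\eps^{1/2}\big(Y_{t_i}+o(1)\big).
\]
So $|S_\tau|$ has order $\eps^{-3/4}$, that is, $\tau^{3/8}$. Finally $S_{\tau-1}<0$, because $T$ increases at the last step. This proves~\eqref{eq:speed}.

\paragraph{Second step: the exit time can be predicted.}

Fix integers $p$ and $\ell>p+2$. Call $k<\tau$ admissible if $k^{1/4}\le-S_k\le k^{1/2}$, and set $u_k=k(T_+-T_k)/(h|S_k|)$. For admissible $k$ and $1\le j\le2\ell$,
\[
T_{k+j}-T_k=\frac{h|S_k|}k\,(j+o(1)),
\]
where $o(1)$ has a deterministic bound as $m\to\infty$. Let $\zeta$ be the first admissible $k$ with $u_k\le\ell$, and let $j$ be the integer nearest to $u_\zeta$. Then $\tau\in\{\zeta+j,\zeta+j+1\}$.

On the event~\eqref{eq:speed}, the time $k=\tau-\ell+1$ is admissible and $u_k\le\ell$. The $\cF_\zeta$-measurable event $\{\zeta<\infty,\ j\ge\ell-2\}$ therefore has probability tending to one. We condition on $\cF_\zeta$ and work on this event.

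The recursion shows that $T_{\zeta+j}$ is the sum of an $\cF_\zeta$-measurable quantity and of $-(h/\zeta)(\Sigma_j+o(1))$, where
\[
\Sigma_j=\sum_{i=1}^{j-1}(j-i)A(X_{\zeta+i}).
\]
So $\tau$ equals $\zeta+j$ or $\zeta+j+1$ according to whether $\Sigma_j+o(1)$ is below or above an $\cF_\zeta$-measurable threshold $s$. Define $\tau'$ by comparing with $s$ the same sum restricted to $i\le j-p$. Then $\tau'$ is known at time $\zeta+j-p$, and $\tau'\ne\tau$ requires $|\Sigma_j-s|\le p^2\|A\|_\infty+1$.

For $i\le\ell+1$ we have $T_{\zeta+i}=T_++o(1)$. The law of $(X_{\zeta+i})_{i\le\ell+1}$ is thus within $o(1)$, in total variation, of the law $\mathbb P_x$ of the chain with fixed kernel $P_{T_+}$ started from $x=X_\zeta$. For that chain, $A(X_{\tau'})$ has mean $F(T_+)+O(\rho^p)$. Hence
\[
\limsup_{m\to\infty}|\mathbb E\,A(X_\tau)-F(T_+)|
\le C\rho^p+C\sup_{j\ge\ell-2,\ x,\ s}\mathbb P_x\big(|\Sigma_j-s|\le p^2\|A\|_\infty+1\big).
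\]
Under $\mathbb P_x$, \eqref{eq:A} gives $\Sigma_j=F(T_+)j(j-1)/2+\sum_{i<j}(j-i)\xi_i+O(j)$. The martingale, divided by $j^{3/2}$, converges to $\mathcal N(0,\sigma^2(T_+)/3)$ along any sequence of starting points. This law has no atom, so the supremum tends to $0$ as $\ell\to\infty$. Letting then $p\to\infty$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:law}}
\label{sec:prooflaw}

All statements hold almost surely on $\cC$, where $w_n$ is bounded.

\paragraph{Exits are short and rare.}

Let $n$ be large, with $T_n\in B$ and $T_{n+1}\notin B$. Both temperatures are within $O(\eps_n)$ of an edge of $B$. The next step is directed towards $T^\ast$, and its length is between $h\delta$ and $d/4$. So $T_{n+2}\in B$, on the same side of $T^\ast$. Since $w_{n+2}=w_n+O(\eps_n)$, we obtain
\[
E_{n+1}=E_n+o(1),\qquad E_{n+2}\le E_n-c_0,
\]
for some $c_0>0$ independent of $n$. At least $c/\eps_n$ steps are needed to reach an edge again, so $N_n/n\to1$. By Lemma~\ref{lem:ito} with $f(e)=e$, the regular steps change the energy by $O(\log n)$ in total. The energy is bounded, and therefore $K_n=O(\log n)$.

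\paragraph{The energy is at most $\emax$ in the limit.}

Apply Lemma~\ref{lem:flow} at each visit to $B$. The counts are distinct, so the Borel--Cantelli lemma applies. For every $L$, the trajectory thus follows the flow up to an error $o(1)$ during $L/\eps_n$ steps, or until the next exit if it comes sooner.

Fix $\eta>0$. An orbit of energy at least $\emax+\eta$ goes beyond $T_+$ by a fixed margin within time $L_0$. So if $T_n\in B$ and $E_n\ge\emax+\eta$, an exit occurs within $L_0/\eps_n$ steps. The energy changes by $o(1)$ until then, and then drops by at least $c_0$. It therefore eventually falls below $\emax+\eta$, and afterwards never exceeds $\emax+2\eta$. Hence $\limsup E_n\le\emax$. As $U(T_-)>\emax$, all late exits take place through $T_+$, with energy $\emax+o(1)$ and velocity $o(1)$.

\paragraph{The return point.}

By Theorem~\ref{thm:nonconv} there are infinitely many exits. Every late run starts with an energy at most $\emax-c_0/2$. By Lemma~\ref{lem:exit}, the mean of the next exit sample, conditionally on the past at the start of the run, tends to $F(T_+)$. Up to finitely many terms, these samples are the content of the bin to the right of $B$. By the martingale law of large numbers, the mean in this bin tends to $F(T_+)$. Each late exit thus takes the energy from $\emax+o(1)$ to $\eret+o(1)$.

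\paragraph{Averaging over the orbits.}

For every continuous $b(T,w)$,
\begin{equation}
\label{eq:orbit}
\frac1n\sum_{k\le n}\big(b(z_k)-\bar b(E_k)\big)\to0.
\end{equation}
To see this, cut time into consecutive blocks, a block starting at $k$ having length $\lfloor L/\eps_k\rfloor$. The blocks containing an irregular step cover $O(\sqrt n\log n)$ of the first $n$ steps. On every other block, the trajectory follows the flow for a time $L$, so the mean of the summand is $O(L_0/L)+o(1)$. Letting $L\to\infty$ gives~\eqref{eq:orbit}.

\paragraph{Identification of the limit.}

On an orbit of energy $e>0$, integrating in time over one period gives
\[
\oint\sigma^2w^2=J(e),\qquad \oint\sigma^2=J'(e),\qquad \oint(1-2h\kappa)w^2=D(e).
\]
Moreover $\oint(F^2-F'w^2)=0$, because the integrand is the time derivative of $-Fw$. The orbit average of $\cG f$ is therefore
\[
\cL f=\frac{h(Jf')'-Df'}{2\theta}=\frac h{2\theta}\,\rme^{\Phi}\big(J\rme^{-\Phi}f'\big)',
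\qquad \cL f(0)=\frac h2\sigma^2(T^\ast)f'(0).
\]
Let $(\mu,\beta)$ be a limit point of $\big((\log n)^{-1}\sum_{k\le n}\delta_{E_k}/k,\ K_n/\log n\big)$. Then $\mu$ is a probability measure on $[0,\emax]$, and $\beta<\infty$. Since $f(E_n)$ is bounded, Lemma~\ref{lem:ito} and~\eqref{eq:orbit} give
\begin{equation}
\label{eq:balance}
\int\cL f\,d\mu=\beta\,\big(f(\emax)-f(\eret)\big).
\end{equation}
This holds for a countable dense set of $f\in\mathrm C^2$, hence for all of them.

First take $f'(e)=\chi(e/\eta)$, where $\chi$ is smooth, $\chi(0)=1$, $\chi=0$ on $[1,\infty)$, and $\eta<\eret$. Since $w^2\le2\cH$, the function $\cL f$ is bounded uniformly in $\eta$. So~\eqref{eq:balance} gives $\mu(\{0\})\le C\mu((0,\eta])$, and $\mu$ has no atom at $0$.

Next, for a continuous function $\psi$ vanishing near $0$, take
\[
f'(e)=\frac{2\,\rme^{\Phi(e)}}{hJ(e)}\int_0^e\psi\,\theta\,\rme^{-\Phi}.
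\]
Then $\cL f=\psi$, and Fubini's theorem gives $f(\emax)-f(\eret)=\int\psi\,\theta\,G$. Thus $\mu(de)=\beta\,\theta(e)G(e)\,de$. By the coarea formula, normalization forces $\beta=1/Z$. The limit point is unique, which proves~(iii).

By~\eqref{eq:orbit}, the logarithmic empirical measure of $z_k$ converges to $Z^{-1}G(\cH)\,dT\,dw$. Lemma~\ref{lem:fast} then gives~(i). The support of this limit is $\{\cH\le\emax\}$, and $\limsup E_n\le\emax$. So this set is exactly the set of limit points of $z_n$. This proves~(ii), and also~(iv), because
\[
\sum_{k\le n}A(X_k)=S_n+O(\log n)=-w_n\sqrt{N_n/h}+O(\log n).
\]

\paragraph{Ordinary time averages.}

Let $y_n=n^{-1}\sum_{k=1}^n\varphi(T_k,X_k)$. By Lemma~\ref{lem:fast} and~\eqref{eq:orbit}, $y_n-n^{-1}\sum_{k\le n}\bar g(E_k)\to0$. This proves all of~(v) except the necessity of the condition on $\bar g$.

Suppose that $y_n\to y$, and let $\psi\in\mathrm C^2$. Since $y_k-y_{k-1}=(\varphi(T_k,X_k)-y_{k-1})/k$, summation by parts gives
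\[
\sum_{k\le n}\frac{\psi(E_k)\,(\varphi(T_k,X_k)-y_{k-1})}k
=O(1)-\sum_{k\le n}(y_k-y)\big(\psi(E_{k+1})-\psi(E_k)\big).
\]
At a regular step, the increment of $\psi(E_k)$ is a martingale increment $\Delta_k=O(k^{-1/2})$ plus $O(1/k)$. The martingales $\sum y_k\Delta_k$ and $\sum\Delta_k$ are both $o(\log n)$. The remaining terms, including those from the $O(\log n)$ irregular steps, also sum to $o(\log n)$, because $y_k\to y$.

After division by $\log n$, the left-hand side tends to $\int\psi\,(\bar g-y)\,d\mu$. This integral therefore vanishes for a countable dense set of $\psi$. Hence $\bar g=y$ on the support $[0,\emax]$ of $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:capture}}

\paragraph{Part (a).}

All steps of the temperature have length at most $d/4$. If $|T_n-T^\ast|\ge3d/4$, then~\eqref{eq:sign} applies to $T_{n-1}$, and
\begin{equation}
\label{eq:goodsign}
\mathrm{sign}(T_n-T^\ast)\,\mathbb E\big(A(X_n)\,|\,\cF_{n-1}\big)\ge\delta.
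\end{equation}
Recall that $T_n$ is $\cF_{n-1}$-measurable. By the martingale law of large numbers, each bin other than $B$ is either visited finitely often, or eventually has a mean of the right sign and of modulus at least $\delta/2$. This is the second condition in $\cC$. It implies that every excursion out of $B$ ends, since a step cannot jump over $B$. So $B$ is visited infinitely often.

Index the visits to $B$ by their count $k$. Let $t_k$ be the temperature and $s_k$ the sum at the $k$-th visit. Let $\eta_k$ be the $k$-th recorded value minus its conditional mean given the preceding time. By Azuma's inequality and the Borel--Cantelli lemma, for all large $i$ and all $j>i$,
\[
\Big|\sum_{i<k\le j}\eta_k\Big|\le\frac\delta2(j-i)+\sqrt i.
\]
Suppose that $s_k<-\sqrt k$ for all $k\in[i,j]$, with $i$ large. For these $k$,
\[
t_{k+1}\ge\min\big(t_k+h/\sqrt k,\ T_+-d/4\big),
\]
because an exit can only occur to the right and is followed by a return from the right. After at most $C\sqrt i$ visits, $t_k$ therefore stays above $T_+-d/4$, where~\eqref{eq:goodsign} applies. Hence
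\[
s_j\ge s_i-C'\sqrt i+\frac\delta2\big(j-i-C\sqrt i\big)_+.
\]
Such a stretch is thus finite. If it is maximal, then $s_i\ge-\sqrt i-\|A\|_\infty$, so $s_j\ge-C''\sqrt j$. The upper bound is symmetric.

\paragraph{Part (b).}

Let $c_1=\emax-U(T_+-hF(T_+)/4)$. Choose $\eta'>0$ with $4\eta'<c_1$ and $\emax+3\eta'<U(T_-)$.

Consider a run started at a large count $m$, with energy at most $\emax$. Apply Lemma~\ref{lem:flow} at the first time the energy exceeds $\emax+\eta'$, as in Section~\ref{sec:prooflaw}. Except with probability $\rme^{-c\sqrt m}$, the energy stays below $\emax+2\eta'$ until $\tau$, and the exit takes place through $T_+$. If the mean in the right bin is then at least $F(T_+)/4$, the next run starts one step later, with energy at most $\emax-c_1/4$.

We follow the successive runs until one of these two conditions fails. The starting counts are distinct and at least $M$, so the first condition fails with probability at most $\sum_{m\ge M}\rme^{-c\sqrt m}$. For $M$ large, Lemma~\ref{lem:exit} shows that each exit sample has conditional mean at least $F(T_+)/2$. By Azuma's inequality, the second condition fails with probability at most $\sum_{j\ge1}\rme^{-c(M+j)^2/j}$. Both sums tend to $0$ as $M\to\infty$. If there is no failure, $\cC$ holds. \qed

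\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:small}.}

By~\eqref{eq:G}, $G$ is proportional to $\rme^{-\Phi}\chi$, where $0\le\chi\le1$, $\chi=1$ on $[0,\eret]$, and $\chi=0$ beyond $\emax$. Assumption~\ref{ass:observable} gives $\eret/\emax\ge1-2ha^2/\alpha$, which tends to $1$. For small $h$, the function $h\Phi'=D/J$ lies between two positive constants, and it tends to $1/\sigma^2(T^\ast)$ as $(h,e)\to0$.

If $\lambda<\infty$, then $d\to0$ and $\emax\sim F'd^2/2$. In the variables $T=T^\ast+xd$, $w=yd\sqrt{F'}$, the weight $\rme^{-\Phi}\chi$ converges almost everywhere to $\rme^{-\lambda(x^2+y^2)}\mathbf 1_{\{x^2+y^2<1\}}$.

If $\lambda=\infty$, then $\eret/h\to\infty$. In the variables $T=T^\ast+x\sqrt h$, $w=y\sqrt h$, the weight converges to $\rme^{-(F'x^2+y^2)/(2\sigma^2)}$. Dominated convergence applies in both cases. \qed

\paragraph{Corollary~\ref{cor:averages}.}

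Let $g_0=g-g(T^\ast)-\frac{g'(T^\ast)}{F'(T^\ast)}F$. Since $F=-\dot w$ has zero orbit average, $\bar g=g(T^\ast)+\bar g_0$. The function $g_0$ vanishes at $T^\ast$ together with its derivative. On $\{U\le\emax\}$ we have $|T-T^\ast|\le d\sqrt{a/\alpha}$, so $|\bar g_0|\le Cd^2$ on $[0,\emax]$.

If $g''F'\neq g'F''$ at $T^\ast$, then $g_0$ has a strict local extremum there. In that case $\bar g_0(e)\ne0=\bar g_0(0)$ for small $e>0$. Both claims follow from Theorem~\ref{thm:law}(v). \qed

\end{document}
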